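# Probable concavity of the logistic-normal function: a correction with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Than and Ho (2013) asserts that the logistic-normal log-density on the simplex is concave with an explicit probability $p$. We show that the theorem, as printed, is false for every number $K\ge3$ of components. In one example it promises probability above $0.999$, while the true probability is below $0.001$. We then prove that the same formula for $p$ is valid once its two parameters are taken in the worst case over the choice of reference component. The proof consists of the chain rule, one average and a union bound. A second elementary argument gives a bound in the original parameters. Both results carry over to MAP inference in the Correlated Topic Model.

## 1 Introduction

Posterior estimation under a nonconjugate prior usually leads to a non-concave maximization problem. A standard example is the *Correlated Topic Model* (CTM) of Blei and Lafferty (2007), whose prior is the logistic-normal distribution (Aitchison and Shen, 1980). Than and Ho (2013) proposed *probable convexity* to explain why such problems can be easy in practice. Their main theorem bounds from below the probability that the logistic-normal log-density is concave at a random point. Their argument uses a block decomposition of the Hessian, the matrix Laplace transform method (Tropp, 2012), and the Golden–Thompson inequality.

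Our aim is a simpler proof. **We do not prove the theorem at its printed strength, because that statement is false.** We give counterexamples for every $K\ge3$, and prove the following in its place.

First, the printed probability is correct for the matrix that Than and Ho actually estimate, which governs the directions that keep the last coordinate fixed. It is correct for all directions in the simplex after the two parameters are made symmetric in the coordinates. One short argument proves both facts, with a better prefactor and no matrix concentration. It includes the printed theorem for $K=2$ and for exchangeable covariances.

Second, with the original parameters, a bound of the same shape holds when the least eigenvalue of the precision matrix is at least a constant multiple of $K$. A hypothesis of this order is necessary.

Some of our ingredients are known. The Hessian formula is due to Than and Ho (2013), and a related factorization appears in Than and Ho (2012); we derive it again below. Describing a logistic-normal law by a singular $K\times K$ matrix is standard for compositional data (Aitchison, 1986; Yu et al., 2021). The scalar tail bounds are textbook estimates. We know of no other proof of the theorem and of no earlier correction.

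**Organization:** Section 2 fixes the meaning of probable concavity. Section 3 contains the results on the logistic-normal function and their proofs. Section 4 applies them to topic models, and Section 5 concludes.

**Notation:** Throughout, $K\ge2$. Logarithms of vectors are taken entrywise.

| Symbol | Meaning |
|---|---|
| $\overline\Delta_K$ | the open simplex $\{x\in\mathbb R^K:x_i>0,\ \sum_ix_i=1\}$ |
| $e_i$, $\mathbf 1$ | the $i$th unit vector, the all-ones vector |
| $\lVert\cdot\rVert$ | the Euclidean norm |
| $L$ | the $(K-1)\times K$ matrix $(I_{K-1}\ \ {-\mathbf 1})$ |
| $\log\tilde x$ | the vector $L\log x=(\log(x_i/x_K))_{i<K}$ |
| $\lambda_{\min}$, $\lambda_{\max}$ | the least and the largest eigenvalue |

## 2 Probable concavity

Call $v\in\mathbb R^K$ *tangent* if $\sum_iv_i=0$. A smooth function $f$ is *concave at* $x\in\overline\Delta_K$ if $v^tf''(x)v\le0$ for every tangent $v$.

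**Definition 1 (probable concavity).** Given a random point $x$ of $\overline\Delta_K$, the function $f$ is *$p$-concave* if it is concave at $x$ with probability at least $p$.

This makes precise the notion used in the proof of Than and Ho, where the parameters are fixed and the Hessian is examined at a random point. They test the Hessian on all of $\mathbb R^K$. That is a stronger requirement, so our counterexamples apply to it too. Section 3.4 treats other readings.

## 3 Concavity of the logistic-normal function

For $\mu\in\mathbb R^{K-1}$ and a positive definite $\Sigma$, let

$$LN(x)=-\tfrac12(\log\tilde x-\mu)^t\Sigma^{-1}(\log\tilde x-\mu)-\sum_{k=1}^K\log x_k .$$

Draw $x\in\overline\Delta_K$ so that $\log\tilde x\sim\mathcal N(\mu,\Sigma)$. Write $H(v)=v^tLN''(x)v$, and let $P$ be the probability that $LN$ is concave at $x$. Put

$$\lambda=\lambda_{\min}(\Sigma^{-1}),\qquad \sigma=\max_i(\Sigma^{-1})_{ii},\qquad p(a,b)=1-(K-1)^2e^{-(a-1)^2/(2b)} .$$

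Note that $\sigma\ge\lambda$. The statement under study is the following.

**Claim (Than and Ho, 2013, Theorem 1).** *If $\lambda\ge1$, then $P\ge p(\lambda,\sigma)$.*

Concavity does not depend on which coordinate is the denominator of the log-ratios, but $\lambda$ and $\sigma$ do. To remove this dependence, let

$$S=L^t\Sigma^{-1}L,$$

and let $S^{(j)}$ be $S$ without its $j$th row and column. Then $S\mathbf 1=0$ and $S^{(K)}=\Sigma^{-1}$. In general $S^{(j)}$ is the precision matrix of the log-ratios with denominator $x_j$. The worst cases of $\lambda$ and $\sigma$ over $j$ are

$$\lambda_*=\min_{j\le K}\lambda_{\min}(S^{(j)}),\qquad \sigma_*=\max_{i\le K}S_{ii}.$$

**Theorem 1.** *Let $\mu$ be arbitrary.*

*(a) If $\lambda\ge1$, then with probability at least*
$$1-\tfrac{K-1}{2}\,e^{-(\lambda-1)^2/(2\sigma)}\ \ge\ p(\lambda,\sigma)$$
*we have $H(v)\le0$ for all $v\in\mathbb R^K$ with $v_K=0$.*

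*(b) If $\lambda_*\ge1$, then*
$$P\ \ge\ 1-\tfrac K2\,e^{-(\lambda_*-1)^2/(2\sigma_*)}\ \ge\ p(\lambda_*,\sigma_*).$$

Suppose that $\Sigma=s(I_{K-1}+\mathbf 1\mathbf 1^t)$ with $s>0$. This is the exchangeable covariance obtained from $K$ independent Gaussian logits of variance $s$, and for $K=2$ every $\Sigma$ has this form. Then $S=(I_K-\mathbf 1\mathbf 1^t/K)/s$, so all the $S^{(j)}$ coincide and $(\lambda_*,\sigma_*)=(\lambda,\sigma)$.

**Corollary 1.** *The Claim holds as printed if $K=2$, or more generally if $\Sigma=s(I_{K-1}+\mathbf 1\mathbf 1^t)$.*

For other covariances, passing to $\lambda_*$ and $\sigma_*$ can cost powers of $K$. The next result keeps the original parameters.

**Theorem 2.** *If $\lambda\ge9K$, then for every $\mu$,*
$$P\ge1-Ke^{-\tau^2/2},\qquad\text{where}\quad \tau=\frac{\lambda-3\sqrt{K\lambda}}{\sqrt\sigma+2\sqrt\lambda}.$$

Than and Ho draw two asymptotic corollaries from their theorem. The first survives unchanged, and the second survives under either of two additional hypotheses.

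**Corollary 2.** *(a) For fixed $K$, we have $P\to1$ as $\lambda^2/\sigma\to\infty$.*

*(b) Let $K\to\infty$ with $\lambda^2=\omega(\sigma\log K)$. Then $P\to1$, provided that $\lambda\ge10K$ or that $\max_i|\mu_i|$ stays bounded.*

Theorem 2 has a stronger hypothesis and a smaller exponent than the Claim. The last theorem shows that both changes are needed.

**Theorem 3.** *Let $\Sigma^{-1}=\lambda I_{K-1}$, so that $\sigma=\lambda$.*

*(a) If $1\le\lambda\le K-3$ and $\mu=(4\log K)e_1$, then*
$$P\le 3/K^2+e^{-(K-3-\lambda)^2/(2\lambda)}.$$

*(b) For each $K\ge3$ and all sufficiently large $\lambda$, there is a $\mu$ with $P<p(\lambda,\sigma)$.*

For example, take $K=100$ and $\lambda=36$ in part (a). Then

$$p(\lambda,\sigma)>1-99^2e^{-17}>0.999,\qquad\text{but}\qquad P<0.0003+e^{-51}<0.001 .$$

Taking $\lambda=K/2$ gives $\lambda^2=\omega(\sigma\log K)$ and $P\to0$. So Corollary 2(b) is false without an additional hypothesis.

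### 3.1 Proof of Theorem 1

Let $z=L^t\Sigma^{-1}(\log\tilde x-\mu)\in\mathbb R^K$. Then $z\sim\mathcal N(0,S)$ and $\sum_iz_i=0$. The standard normal density satisfies $\varphi(a+s)\le e^{-a^2/2}\varphi(s)$ for $a,s\ge0$. Integrating over $s\ge0$ and rescaling gives

$$\Pr(z_i\ge a)\le\tfrac12e^{-a^2/(2S_{ii})}\qquad(a\ge0).\tag{1}$$

**Lemma 1.** *For $v\in\mathbb R^K$, put $u_i=v_i/x_i$. Then*
$$H(v)=\sum_{i=1}^K(1+z_i)u_i^2-u^tSu.\tag{2}$$

*Proof.* As a function of $\log x$, $LN$ is quadratic, with gradient $-(\mathbf 1+z)$ and Hessian $-S$. The first two derivatives of $\log x_i$ in direction $v$ are $u_i$ and $-u_i^2$. The chain rule gives (2). ∎

*Proof of Theorem 1.* (a) If $v_K=0$, then $u_K=0$ and $u^tSu\ge\lambda\|u\|^2$. By (2),
$$H(v)\le\sum_{i<K}(1+z_i-\lambda)u_i^2 .$$
This is nonpositive unless $z_i\ge\lambda-1$ for some $i<K$. Apply (1) and a union bound.

(b) The vector $u-u_j\mathbf 1$ has $j$th entry zero, and $S\mathbf 1=0$. Hence for every $j$,
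$$u^tSu=(u-u_j\mathbf 1)^tS(u-u_j\mathbf 1)\ge\lambda_*\|u-u_j\mathbf 1\|^2 .$$
Average these inequalities with weights $x_j$. For tangent $v$ we have $\sum_jx_ju_j=0$, so the cross term vanishes:
$$u^tSu\ge\lambda_*\Big(\|u\|^2+K\sum_jx_ju_j^2\Big)\ge\lambda_*\|u\|^2 .$$
By (2), $LN$ is concave at $x$ unless $z_i\ge\lambda_*-1$ for some $i\le K$. Apply (1) and a union bound, and note that $K/2\le(K-1)^2$. ∎

### 3.2 Proof of Theorem 2

Put $w=Lu$, so that $u=(w,0)+u_K\mathbf 1$. Then $v$ is tangent exactly when

$$u_K=-\sum_{i<K}x_iw_i.\tag{3}$$

Thus $v\mapsto w$ is a linear bijection from the tangent vectors onto $\mathbb R^{K-1}$. Since $\sum_iz_i=0$ and $u_i^2-u_K^2=w_i^2+2u_Kw_i$, formula (2) becomes

$$H(v)=\|u\|^2+\sum_{i<K}z_iw_i^2+2u_K\sum_{i<K}z_iw_i-w^t\Sigma^{-1}w.\tag{4}$$

*Proof of Theorem 2.* Define
$$\rho=\|(x_1,\dots,x_{K-1})\|\le1,\qquad M=\max(0,z_1,\dots,z_{K-1}),\qquad R=\|\Sigma^{-1/2}(\log\tilde x-\mu)\|.$$
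Scale a nonzero tangent $v$ so that $w^t\Sigma^{-1}w=\lambda$. Then $\|w\|\le1$. The Cauchy–Schwarz inequality gives $|u_K|\le\rho$ and $|\sum_{i<K}z_iw_i|\le R\sqrt\lambda$. Bounding the terms of (4) in order,

$$H(v)\le(1+\rho\sqrt K)^2+M+2\rho R\sqrt\lambda-\lambda.\tag{5}$$

The first term is at most $3K\le\sqrt{K\lambda}$. So if $M\le\tau\sqrt\sigma$ and $R\le\sqrt K+\tau$, then
$$H(v)\le3\sqrt{K\lambda}+\tau(\sqrt\sigma+2\sqrt\lambda)-\lambda=0 .$$

Since $\tau\ge0$, (1) gives $\Pr(M>\tau\sqrt\sigma)\le(K-1)e^{-\tau^2/2}$. Next, $R^2$ is chi-square with $K-1$ degrees of freedom, so $\mathbb Ee^{aR^2/2}\le(1-a)^{-K/2}$ for $0\le a<1$. For $r\ge0$, Markov's inequality with $1-a=K/(\sqrt K+r)^2$ gives

$$\Pr(R>\sqrt K+r)\le(1+r/\sqrt K)^Ke^{-r\sqrt K-r^2/2}\le e^{-r^2/2}.\tag{6}$$

Take $r=\tau$ and add the two failure probabilities. ∎

*Proof of Corollary 2.* If $\lambda\ge10K$, then $\tau\ge\lambda/(60\sqrt\sigma)$. Since $\lambda\ge\lambda^2/\sigma$, Theorem 2 gives (a) and the first case of (b).

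In the second case, let $|\mu_i|\le b$ for all $i$, and put $C=e^{2b+2}$. Each entry of $\log\tilde x-\mu$ has variance at most $1/\lambda$. By the Gaussian tail bound and (6), outside an event of probability at most
$$Ke^{-\lambda/2}+Ke^{-\lambda^2/(8\sigma)}+e^{-K/2}=o(1),$$
all these entries lie in $[-1,1]$, $M\le\lambda/2$, and $R\le2\sqrt K$. Then $x_i/x_j\le C$ for all $i,j$, so $\rho\le C/\sqrt K$. The right side of (5) is at most $(1+C)^2+4C\sqrt\lambda-\lambda/2$, which is eventually negative. ∎

### 3.3 Proof of Theorem 3

Both examples place $x$ near the vertex $e_1$. Here $z_1,\dots,z_{K-1}$ are independent $\mathcal N(0,\lambda)$ variables.

(a) Take $v=x_1(e_1-x)$, a tangent vector pointing to that vertex. Then $u=e_1-x_1\mathbf 1$ and $w=e_1$, so (4) gives
$$H(v)=Kx_1^2+(1-2x_1)(1+z_1)-\lambda\ \ge\ Kx_1^2-1-|z_1|-\lambda .$$
For $i\ge2$, the variable $\log(x_i/x_1)$ is Gaussian with mean $-4\log K$ and variance at most $2/\lambda\le2$. Hence
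$$\mathbb E(1-x_1)\le\sum_{i=2}^K\mathbb E(x_i/x_1)\le(K-1)\,e\,K^{-4}<3K^{-3}.$$
By Markov's inequality, $x_1\ge1-1/K$ except with probability at most $3/K^2$. In that case $Kx_1^2>K-2$, and

$$H(v)>K-3-\lambda-|z_1|.\tag{7}$$

Concavity at $x$ then forces $|z_1|>K-3-\lambda$. By (1) and symmetry, this has probability at most $e^{-(K-3-\lambda)^2/(2\lambda)}$.

(b) Let $\mu=me_1$, and write $\log\tilde x=me_1+\xi$ with the same $\xi\sim\mathcal N(0,\Sigma)$ for all $m$. Then $z$ does not depend on $m$, and $x\to e_1$ as $m\to\infty$. Take the tangent $v$ with $w=e_1-e_2$, which is possible because $K\ge3$. By (3), $u\to(0,-2,-1,\dots,-1)$. By (4),
$$H(v)\to K+2+3z_2-z_1-2\lambda .$$
Since $3z_2-z_1\sim\mathcal N(0,10\lambda)$, Fatou's lemma gives
$$\liminf_{m\to\infty}\,(1-P)\ \ge\ \Pr(3z_2-z_1\ge2\lambda)=e^{-\lambda/5+o(\lambda)}\qquad(\lambda\to\infty).$$
For fixed $K$ and large $\lambda$, this exceeds $1-p(\lambda,\lambda)=e^{-\lambda/2+O(1)}$. ∎

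### 3.4 Relation to the original argument

*Where it fails.* Than and Ho work with
$$B=I_{K-1}-\Sigma^{-1}+\operatorname{diag}(z_1,\dots,z_{K-1}),\qquad E=\{z_1+\dots+z_{K-1}\ge1\}.$$
Their Lemma 1 says that on $E$, the full Hessian is negative semidefinite whenever $B$ is. But (2) with $v=x$ gives $H(x)=K>0$, so the full Hessian is never negative semidefinite. The remainder matrix in their decomposition has the $2\times2$ principal minors $-(z_i+1)^2$, and is therefore indefinite on $E$.

Their Theorem 2, applied to $B$, asserts that

$$\Pr(\lambda_{\max}(B)\ge0\mid E)\le1-p(\lambda,\sigma)\qquad\text{if }\lambda\ge1.\tag{8}$$

Its proof starts by dropping the conditioning, which is not valid. For $K=2$ and $\lambda=2$, the left side of (8) is $1$ and the right side is $e^{-1/4}$.

*What remains.* Since $\lambda_{\max}(B)\le1-\lambda+\max_{i<K}z_i$, the union bound of Theorem 1(a) gives
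$$\Pr(\lambda_{\max}(B)\ge0)\le\tfrac{K-1}2e^{-(\lambda-1)^2/(2\sigma)}.$$
This replaces their whole random-matrix calculation and improves it by a factor $2(K-1)$.

It also proves (8) for $K\ge3$. We may assume $p(\lambda,\sigma)>0$, and then $\lambda\ge(\lambda-1)^2/\sigma>4\log2>2$. The centered Gaussian sum defining $E$ has variance at least $(K-1)\lambda>4$, so $\Pr(E)\ge\frac12-\frac1{2\sqrt{2\pi}}>\frac14$. Dividing by $\Pr(E)$ leaves a prefactor of at most $2(K-1)\le(K-1)^2$.

*Other readings.* Conditioning on $E$ does not rescue the Claim. In the example with $K=100$ we have $\Pr(E)>1/4$, so the conditional probability of concavity is below $0.004$. The same example is of course not concave on the whole simplex.

Measuring by volume does not help either. Let $K\ge3$, $\Sigma^{-1}=\lambda I$ and $\mu=me_1$. For each fixed $x$, (2) gives $H(e_2-e_K)=\lambda m/x_K^2+O(1)$ as $m\to\infty$. By dominated convergence, the fraction of the simplex where $LN$ is concave tends to $0$, while $p(\lambda,\sigma)$ does not depend on $m$.

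## 4 MAP inference of topic mixtures in CTM

Let $\beta_1,\dots,\beta_K$ be topics, and let a document have word counts $d_j$ and length $N=\sum_jd_j$. Assume that each of its words has positive probability under some topic. MAP inference maximizes
$$f(\theta)=\sum_{j:\,d_j>0}d_j\log\sum_k\theta_k\beta_{kj}+LN(\theta)$$
over $\overline\Delta_K$. Following Than and Ho, we measure concavity at a point $\theta$ drawn from the prior.

### 4.1 Some results

**Theorem 4.** *Theorems 1 and 2 and Corollaries 1 and 2 hold with $f$ in place of $LN$, for all topics and documents. The bound $p(\lambda,\sigma)$ fails for $f$: if $K=100$, $\Sigma^{-1}=36I$, $\mu=(4\log100)e_1$ and $N\le30$, then $f$ is concave at $\theta$ with probability below $0.001$, whatever the topics.*

*Proof.* With $u_k=v_k/\theta_k$, the second derivative of $f-LN$ in direction $v$ is
$$-\sum_{j:\,d_j>0}d_j\left(\frac{\sum_k\theta_k\beta_{kj}u_k}{\sum_k\theta_k\beta_{kj}}\right)^2 .$$
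It is nonpositive, which proves the first assertion.

Each fraction is a weighted mean of the $u_k$. For the direction used in (7) we have $|u_k|\le1$, so the displayed quantity is at least $-N$. Hence $v^tf''(\theta)v>31-|z_1|$ except with probability at most $0.0003$. The probability of concavity is at most $0.0003+e^{-31^2/72}<0.001$. ∎

### 4.2 Implication to related models

Theorems 1 and 2 are uniform in $\mu$, so they apply to variants of CTM that change only the mean of the prior.

For the Dynamic Topic Model (Blei and Lafferty, 2006), Than and Ho take $\Sigma^{-1}=\lambda I_{K-1}$. Theorem 4 refutes their bound in this case, and replaces it with
$$1-K\exp\Big\{-\tfrac12\big(\sqrt\lambda/3-\sqrt K\big)^2\Big\}\qquad(\lambda\ge9K).$$
If instead all $K$ logits are independent with a common variance, Corollary 1 applies.

## 5 Conclusion and discussion

In the relative coordinates $u_i=v_i/x_i$, the random part of the Hessian is diagonal. Scalar Gaussian tails therefore suffice to control it. The delicate point is deterministic: the inequality $u^tSu\ge\lambda\|u\|^2$ holds when the reference coordinate is fixed, but can fail for other tangent directions. Replacing $\lambda$ by $\lambda_*$ restores it in one averaging step.

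We have not optimized the constants in Theorem 2. All the results concern curvature at a random point, and do not by themselves imply that a global maximum of $f$ can be found efficiently. Our counterexamples do not bear on the experimental findings of Than and Ho.

## References

J. Aitchison. *The Statistical Analysis of Compositional Data*. Chapman and Hall, 1986.

J. Aitchison and S. M. Shen. Logistic-normal distributions: some properties and uses. *Biometrika*, 67(2):261–272, 1980.

D. M. Blei and J. D. Lafferty. Dynamic topic models. In *Proceedings of ICML*, 2006.

D. M. Blei and J. D. Lafferty. A correlated topic model of Science. *Annals of Applied Statistics*, 1(1):17–35, 2007.

K. Than and T. B. Ho. Managing sparsity, time, and quality of inference in topic models. arXiv:1210.7053, 2012.

K. Than and T. B. Ho. Probable convexity and its application to Correlated Topic Models. arXiv:1312.4527, 2013.

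J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

S. Yu, M. Drton, and A. Shojaie. Interaction models and generalized score matching for compositional data. arXiv:2109.04671, 2021.
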